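# Model selection and locally minimax estimation in linear mixed effect models with unknown distributions

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H12, 62J05, 62G20

*Keywords:* Model selection; Oracle property; Local asymptotic minimax bound; Characteristic function; Variance components

**Abstract.** Distribution-free selection procedures for linear mixed effect models imitate an oracle that uses only two moments of the response. We determine the best possible oracle and construct a procedure that matches it. We assume fixed numbers of candidate effects, independent and identically distributed designs that identify the parameters, bounded cluster sizes and random effect covariates, and finite fourth moments. The distributions of the random effects and of the errors are both unknown. The procedure selects the true model consistently and is asymptotically normal. Suppose also that the characteristic function of the errors vanishes on no interval, and that the design of the active random effects satisfies a rank condition. Then the estimates of the fixed effects, the random effect covariance matrix and the error variance jointly attain the exact local asymptotic minimax risk of the true submodel, taken over small Wasserstein neighborhoods. No symmetry or density is required. The gain over estimators based on two moments can be arbitrarily large.

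## 1. Introduction

Many studies collect a few observations from each of a large number of clusters, such as patients, households or schools. The linear mixed effect model describes such data by fixed effects, which all clusters share, and random effects, which vary between them. The analyst has to decide which effects are present, and then estimate the fixed effects and the covariance matrix of the random effects. There is often little reason to think that the random effects or the errors are normal.

Penalized likelihood methods for this problem were developed by Bondell et al. [3], Ibrahim et al. [15] and Fan and Li [10]. Peng and Lu [19], building on Sun et al. [20], proposed a distribution-free alternative. Their Theorems 3.1 and 3.2 state that, given root-$n$ consistent preliminary estimates, some local minimizers of their criteria are sparse and have the limit law of the moment estimator in the true submodel. Every cluster must have a candidate random effect design of full column rank, and the limit law for the covariance matrix is stated for normal errors. Other moment methods are due to Ahn et al. [1] and Chen et al. [8]. The latter obtain finite-sample selection guarantees without requiring large clusters. Jiang [16] proved asymptotic normality of restricted maximum likelihood for non-normal data.

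The estimates in these papers use the first two conditional moments of the response. The model says much more, because it assumes that the random effects, the errors and the design are independent. Efficiency results beyond the normal model cover special cases. Park and Simar [18] treat slopes under a random intercept with normal errors. Chae et al. [6] treat fixed effects under symmetry and smoothness assumptions. Wu et al. [22] treat moments of a random intercept when the cluster sizes diverge. Botosaru and Powell [4] estimate moments of random coefficients in short panels efficiently relative to their conditional moment equations, and note that they do not claim efficiency in the full structural model. We know of no attainable bound for the random effect covariance matrix when clusters are bounded and both distributions are unknown.

In this paper we find such a bound and attain it after model selection. The dimensions are fixed, the designs are i.i.d., and conditions (A)–(C) below impose boundedness, fourth moments and identifiability. The results are as follows.

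1. An explicit estimator selects the true model and is asymptotically normal, with a consistent covariance estimate. The errors need not be normal, and every cluster may be smaller than the number of candidate random effects.
2. Under a rank condition on the active design and a condition on the zeros of the error characteristic function (condition (D)), it attains the local asymptotic minimax risk of the true submodel, including the constant. For i.i.d. designs, the hypotheses of Theorem 3.2(b) of [19] imply all our conditions.
3. Under the same conditions, its asymptotic covariance is never larger than that of an estimator based on two moments. It can be smaller by an arbitrarily large factor, both for a fixed effect and for a random effect variance.

Several ideas come from earlier work. The moment step and the thresholding are close to [1]. Recovering latent characteristic functions from repeated measurements goes back to Kotlarski [17]; see [14, 2] for panel models and [9] for characteristic functions with zeros. Gaining efficiency from many characteristic function equations is the idea of [11, 5]. Our minimax formulation is that of Hájek [13] and Chamberlain [7]. Like Chamberlain, we prove the lower bound at nearby distributions that are easier to analyze. He uses multinomial laws, whereas we use laws with compactly supported characteristic functions, which keep the mixed effect structure.

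Section 2 constructs the estimator for a given model. Section 3 adds selection and states the main theorems. Section 4 contains comparisons and Section 5 a discussion. The proofs for Sections 2 and 3 are in the Appendix.

## 2. A distribution-free procedure that exploits independence

For clusters $i=1,\dots,m$, let

$$Y_i=X_i\beta+Z_ib_i+\epsilon_i, \tag{2.1}$$

where $X_i$ is $n_i\times p$ and $Z_i$ is $n_i\times q$. Call $W_i=(n_i,X_i,Z_i)$ the design, and put $U_i=Y_i-X_i\beta$. We drop $i$ for a generic cluster. The vector $b$ has law $G$ and covariance $\Sigma=\sigma^2D$. The coordinates of $\epsilon$ have law $F$ and variance $\sigma^2$. The unknown is $\eta=(\beta,G,F)$, and the target is

$$\theta=\theta(\eta)=(\beta,\operatorname{vech}D,\sigma^2).$$

If $\psi$ and $\varphi$ are the characteristic functions of $G$ and $F$, independence gives

$$E(e^{\mathrm it^TU}\mid W)=\Phi(t):=\psi(Z^Tt)\prod_{k=1}^n\varphi(t_k). \tag{2.2}$$

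We measure how far the data depart from (2.2), and regress a moment estimator on these departures.

### 2.1. A four-step procedure to estimate the model

Write $P_m$ for the average over clusters, and let $M=\lfloor\log\log m\rfloor$.

**Step 1: moments.** Let $\tilde\beta$ be the ordinary least squares estimate, and $\tilde U_i=Y_i-X_i\tilde\beta$. Put $\mathcal L(S,c)=ZSZ^T+cI$. Let $(\tilde\Sigma,\tilde\sigma^2)$ minimize

$$P_m\|\tilde U\tilde U^T-\mathcal L(S,c)\|_F^2$$

over symmetric $S$ and real $c$. This gives $\tilde\theta$.

**Step 2: characteristic functions.** For a design with $\operatorname{rank}Z=q<n$, put $Z^+=Z(Z^TZ)^{-1}$. Choose measurably a vector $v$ with $Z^Tv=0$ that has as many nonzero coordinates as possible. Scale it so that $v_j=\max_k|v_k|=1$ for an index $j=j(W)$. Let $\mathcal G_K$ be the set of such designs with $\|X\|,\|Z\|,\|Z^+\|\le K$.

Let $\kappa(w)$ be the unit-norm feature map, into a complex Hilbert space $\mathcal H$, of the kernel

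$$1\{n=n'\}\exp(-\|X-X'\|_F^2-\|Z-Z'\|_F^2).$$

The Gaussian kernel has a positive Fourier transform. Hence, for bounded $g$, $E\{\kappa(W)g(W)\}=0$ implies $g(W)=0$ almost surely. For expressions $f,g$ that depend on a cluster and on $\tau\in[0,1]$, define

$$[f]=P_m\{1_{\mathcal G_K}(W)\kappa(W)f\}\in L^2([0,1];\mathcal H),\qquad \operatorname{ratio}(f,g)=\frac{\langle[f],[g]\rangle}{\|[g]\|^2}.$$

For each level $K=2,\dots,M$, carry out the following stages.

(i) For $|x|\le1/K$, set

$$\tilde\zeta(x)=\operatorname{ratio}\big(\mathrm i\tilde U_je^{\mathrm ixv^T\tilde U},\,e^{\mathrm ixv^T\tilde U}\big),\qquad \tilde\varphi_0(x)=\exp\int_0^x\tilde\zeta .$$

(ii) For $|u|\le K^{-2}$, with $t=Z^+u$, set

$$\tilde\psi_0(u)=\operatorname{ratio}\Big(e^{\mathrm it^T\tilde U},\prod_k\tilde\varphi_0(t_k)\Big).$$

(iii) Let $\rho=1/(4K^5)$ and $T_l=(1+\rho)^l/K$. Let $L$ be the first index with $T_L\ge K^2+1$. For $l=1,\dots,L$ and $|x|\le T_l$, with $y=\rho(1+\tau)$ and $t=x\{(1-y)v+ye_j\}$, set

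$$\tilde\varphi_l(x)=\operatorname{ratio}\Big(e^{\mathrm it^T\tilde U},\ \tilde\psi_0(Z^Tt)\prod_{k\ne j}\tilde\varphi_{l-1}(t_k)\Big).$$

Here $e_j$ is the $j$th coordinate vector. The expression is defined because $|Z^Tt|\le K^{-2}$ and $|t_k|\le T_{l-1}$ for $k\ne j$. Note that $t_j=x$ and $L=O(K^6)$.

(iv) Put $\tilde\varphi=\tilde\varphi_L$. For $|u|\le K$, with $t=Z^+u+\tau v$, set

$$\tilde\psi(u)=\operatorname{ratio}\Big(e^{\mathrm it^T\tilde U},\prod_k\tilde\varphi(t_k)\Big).$$

Each ratio $\tilde\xi=\operatorname{ratio}(f,g)$ estimates a value $\xi$ of $\varphi'/\varphi$, $\psi$ or $\varphi$. Indeed, by (2.2) and $Eb=0$, at the true parameters

$$E(f\mid W)=\xi\,E(g\mid W). \tag{2.3}$$

Let $\tilde d_K$ be the minimum of the denominators $\|[g]\|$ over all stages and arguments of level $K$. If one vanishes, stop and put $\tilde d_K=0$. The weight of the level is $\tilde\omega_K=(\tilde d_K-1/\log m)_+$.

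**Step 3: controls.** Fix an enumeration of all pairs $(O,t)$, where $O$ is a half-open box with rational corners in the space of designs of some size $n$, and $t\in\mathbb Q^n$. For each of the first $M$ pairs and each level, form

$$P_m\{1_O(W)\tilde U\},\qquad \tilde\omega_KP_m\Big[1_O(W)1\{|t|\le K,|Z^Tt|\le K\}\Big\{e^{\mathrm it^T\tilde U}-\tilde\psi(Z^Tt)\prod_k\tilde\varphi(t_k)\Big\}\Big].$$

We call these the mean controls and the Fourier controls. Stack their real and imaginary parts in a vector $R$.

**Step 4: regression.** Attach to each estimate an influence value for cluster $i$. Start with

$$\tilde\beta^{[i]}=(P_mX^TX)^{-1}X_i^T\tilde U_i,$$

$$(\tilde\Sigma,\tilde\sigma^2)^{[i]}=(P_m\mathcal L^*\mathcal L)^{-1}\mathcal L_i^*\{\tilde U_i\tilde U_i^T-\mathcal L_i(\tilde\Sigma,\tilde\sigma^2)\},$$

where $\mathcal L^*$ is the adjoint. Let $\partial_i$ be the differential of an expression when every earlier estimate in it, including $\tilde\beta$, moves in the direction of its $i$th influence value. For a ratio, put

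$$\tilde\xi^{[i]}=\frac{\big\langle1_{\mathcal G_K}(W_i)\kappa(W_i)(f_i-\tilde\xi g_i)+[\partial_if-\tilde\xi\,\partial_ig],\ [g]\big\rangle}{\|[g]\|^2}. \tag{2.4}$$

Use the chain rule for $\tilde\varphi_0$ and $\tilde\theta$. A control $\tilde\omega P_mc$ has influence value $\tilde\omega(c_i+P_m\partial_ic)$, with $\tilde\omega=1$ for mean controls. Controls of weight zero, and their influence values, are zero.

Let $\hat\iota_i$ and $\hat r_i$ be the influence values of $\tilde\theta$ and $R$. Define

$$\hat\Gamma=(P_m\hat\iota\hat r^T)\Big(P_m\hat r\hat r^T+\frac I{\log m}\Big)^{-1},\qquad \hat\theta=\tilde\theta-\hat\Gamma R,\qquad \hat V=P_m(\hat\iota-\hat\Gamma\hat r)^{\otimes2}, \tag{2.5}$$

where $a^{\otimes2}=aa^T$.

### 2.2. Asymptotic properties

**Regularity conditions.**

(A) The $b_i\sim G$ and $\epsilon_{ik}\sim F$ are mutually independent and independent of the designs. They have mean zero and finite fourth moments, and $\sigma^2>0$.

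(B) The designs are i.i.d., with $n\le N$, $\|Z\|\le C_Z$ and $E\|X\|^4<\infty$, for constants $N$ and $C_Z\ge1$. The dimensions $p,q$ are fixed.

(C) $EX^TX$ is nonsingular, and $\mathcal L(S,c)=0$ almost surely only if $S=0$ and $c=0$.

(D) At least one of the following holds.

- (D1) $\varphi$ has no real zero, and $P(\operatorname{rank}Z=q<n)>0$.
- (D2) $\varphi$ vanishes on no interval, and with positive probability $Z$ has rank $q$ after the deletion of any one row.

**Comment.** Conditions (A)–(D) allow $G$ to be skewed, discrete or singular. Every infinitely divisible $F$ has a zero-free $\varphi$. If $Ee^{c|\epsilon_{11}|}<\infty$ for some $c>0$, the zeros of $\varphi$ are isolated, which covers bounded errors and finite normal mixtures. The second part of (C) holds if $P(\operatorname{rank}Z=q<n)>0$. It also holds with $n=2$ and any $q$, if the two rows of $Z$ are independent with nonsingular second moment matrices.

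**Notation.** The design law is held fixed. On the parameters satisfying (A), use the distance

$$d(\eta,\eta')=|\beta-\beta'|+\mathcal W_4(G,G')+\mathcal W_4(F,F'),$$

where $\mathcal W_4$ is the Wasserstein distance of order four. Convergence in $\mathcal W_4$ means weak convergence together with uniform integrability of fourth powers.

The *population version* of a quantity in Section 2.1 replaces estimates by true values, averages by expectations, and $1/\log m$ by zero. Write $d_K$ for the population version of $\tilde d_K$, and $\iota(W,U)$ for that of $\hat\iota$. Let $J(\eta)$ be the Jacobian of the map $(\beta,\operatorname{vech}\Sigma,\sigma^2)\mapsto\theta$.

A real square integrable $s(W,U)$ is a **generalized score** if there is $h\in\mathbb R^p$ with the following property. For every $T>0$ there are finite signed measures $\mu$ on $\mathbb R^q$ and $\nu$ on $\mathbb R$, with finite absolute second moments, mass zero and mean zero, such that almost surely, for all $|t|\le T$,

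$$E(se^{\mathrm it^TU}\mid W)=\mathrm it^TXh\,\Phi(t)+A(Z^Tt)\prod_k\varphi(t_k)+\psi(Z^Tt)\sum_kB(t_k)\prod_{k'\ne k}\varphi(t_{k'}). \tag{2.6}$$

Here $A$ and $B$ are the Fourier transforms of $\mu$ and $\nu$. Let $\mathcal T$ be the linear space of generalized scores. It contains the **ordinary scores**

$$E\Big[\alpha_G(b)+\sum_k\Big\{\alpha_F(\epsilon_k)-(Xh)_k\frac{p_F'}{p_F}(\epsilon_k)\Big\}\,\Big|\,W,U\Big]. \tag{2.7}$$

In (2.7), $\alpha_G\in L^2(G)$ and $\alpha_F\in L^2(F)$ are orthogonal to affine functions, and $h=0$ unless $F$ has a density $p_F$ with finite Fisher information.

**Lemma 2.1.** *Under (A)–(D), $\mathcal T$ consists exactly of the square integrable $s$ with $E(s\mid W)=0$ that are orthogonal to the population influence functions of all controls. In particular, $\mathcal T$ is closed.*

Let $\iota_*$ be the coordinatewise projection of $\iota$ on $\mathcal T$, and put

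$$V(\eta)=E\iota_*\iota_*^T. \tag{2.8}$$

This matrix may be singular. Projecting instead on the closure of the ordinary scores gives the classical information bound, which we denote by $V_{\rm cl}(\eta)$. Inequalities between matrices are in the positive semidefinite order.

**Proposition 2.1.** *Assume (A)–(C), and let the $m$th sample be generated by $\eta_m$, where $d(\eta_m,\eta)\to0$.*

*(a) There are matrices $V_m=O_p(1)$, depending on the data only through the designs, with $\hat V-V_m=o_p(1)$. The bounded Lipschitz distance between $\mathcal N(0,V_m)$ and the law of $\sqrt m\{\hat\theta-\theta(\eta_m)\}$ given the designs tends to zero in probability. The $\beta$ block of $V_m$ is at most the generalized least squares covariance $\{EX^T(Z\Sigma Z^T+\sigma^2I)^{-1}X\}^{-1}$ plus $o_p(1)$.*

*(b) If $\eta$ satisfies (D), then $V_m\le V(\eta)+o_p(1)$. If moreover $\eta_m=\eta$ for all $m$, then $V_m\to V(\eta)$ in probability and*

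$$\sqrt m(\hat\theta-\theta)=\sqrt m\,P_m\iota_*+o_p(1).$$

**Proposition 2.2.** *Under (A)–(D), for every $\delta>0$ there is $\eta'$ satisfying (A) with $d(\eta',\eta)<\delta$ and $V_{\rm cl}(\eta')\ge V(\eta)-\delta I$.*

**Comment.** Lemma 2.1 identifies what the regression leaves behind. Proposition 2.2 shows that this remainder is unavoidable at distributions arbitrarily close to the true one.

## 3. Selecting the active fixed and random effects

Now let $\beta=(\beta_1^T,\beta_2^T)^T$ with $\beta_2=0$, and $\operatorname{diag}D=(\mathbf d_1^T,\mathbf d_2^T)^T$ with $\mathbf d_2=0$. All entries of $\beta_1$ and $\mathbf d_1$ are nonzero. The *true submodel* keeps the corresponding columns of $X$ and $Z$. Its parameter is $\eta_1$, and its target is $\theta_1=(\beta_1,\operatorname{vech}D_1,\sigma^2)$.

### 3.1. A procedure to select and estimate the model

Apply Step 1 to the full model. Keep the $k$th fixed effect if $|\tilde\beta_k|>\lambda_m$, and the $k$th random effect if $\tilde\Sigma_{kk}>\lambda_m$. Apply Steps 1–4 to the retained columns, and set all other entries of $\beta$ and $D$ to zero. Denote the result by $\theta^*$, its coordinates corresponding to $\theta_1$ by $\theta_1^*$, and the covariance estimate by $V^*$.

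### 3.2. Asymptotic properties

**Theorem 3.1.** *Let the full model satisfy (A)–(C), and let $\lambda_m\to0$ and $\sqrt m\lambda_m\to\infty$.*

*(a) Sparsity: with probability tending to one, exactly the true submodel is selected. In particular, $\beta_2^*=0$ and $\mathbf d_2^*=0$.*

*(b) Asymptotic normality: $\theta_1^*$ and $V^*$ satisfy Proposition 2.1(a) for the true submodel. If the true submodel satisfies (D), then*

$$\sqrt m(\theta_1^*-\theta_1)\xrightarrow{D}\mathcal N(0,V(\eta_1)),\qquad V^*\xrightarrow{P}V(\eta_1).$$

For a loss $\ell$ and an estimator $\check\theta$, define the local risk

$$\mathcal R_{m,\delta}(\check\theta)=\sup_{d(\eta',\eta_1)<\delta}E_{\eta'}\,\ell\big(\sqrt m\{\check\theta-\theta(\eta')\}\big).$$

The supremum is over parameters of the true submodel that satisfy (A).

**Theorem 3.2.** *Assume the conditions of Theorem 3.1, and (D) for the true submodel at $\eta_1$. Let $\ell\ge0$ be bounded and continuous, with convex sublevel sets symmetric about zero. Then*

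$$\lim_{\delta\downarrow0}\liminf_{m\to\infty}\inf_{\check\theta}\mathcal R_{m,\delta}(\check\theta)=\lim_{\delta\downarrow0}\limsup_{m\to\infty}\mathcal R_{m,\delta}(\theta_1^*)=\int\ell\,d\mathcal N(0,V(\eta_1)).$$

*The infimum is over all estimators, including those that are told the true submodel and the design law.*

### 3.3. Tuning constants

One may take $\lambda_m=(\log m/m)^{1/2}$. No tuning constant depends on $G$ or $F$, because the weights $\tilde\omega_K$ discard the levels that the data cannot support. These choices are made for the asymptotic theory and are not recommendations for small samples.

## 4. Comparisons and examples

In this section the model is the true submodel and (A)–(D) hold. For $s\in\mathcal T$, put $\dot\Sigma=\int bb^Td\mu$ and $\dot\sigma^2=\int x^2d\nu$. Differentiating (2.6) once and twice at zero gives

$$E(sU\mid W)=Xh,\qquad E(sUU^T\mid W)=\mathcal L(\dot\Sigma,\dot\sigma^2). \tag{4.1}$$

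Consequently,

$$E(\iota s)=J(\eta)(h,\operatorname{vech}\dot\Sigma,\dot\sigma^2). \tag{4.2}$$

These two identities do not use (D).

### 4.1. Estimators based on two moments

Call an estimator a *two-moment estimator* if it has a square integrable influence function of the form

$$\iota'=J(\eta)\big[H_1(W)U+H_2(W)\operatorname{vec}\{UU^T-\mathcal L(\Sigma,\sigma^2)\}\big],$$

where $E\{H_1Xh+H_2\operatorname{vec}\mathcal L(S,c)\}=(h,\operatorname{vech}S,c)$ for all $h,S,c$. This is the form produced by unbiased estimating equations that are linear in $U$ and $UU^T$. Under their usual regularity conditions, it covers the oracle estimator of [19], Gaussian maximum likelihood and its restricted version, and optimal weighting of the first two conditional moments.

By (4.1) and (4.2), $\iota'-\iota$ is orthogonal to $\mathcal T$. Hence $V(\eta)\le\operatorname{Cov}(\iota')$.

If $G$ and $F$ are nonsingular normal laws, the influence function of maximum likelihood is also an ordinary score, so it equals $\iota_*$. Then $V(\eta)$ is the inverse Gaussian Fisher information, and nothing is lost by not assuming normality.

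### 4.2. An unbounded gain for fixed effects

Let $F$ have finite Fisher information. Let $\varrho$ be the location score vector of $U$ given $(n,Z)$, and let $\mathcal I(Z)$ be its conditional covariance. Suppose that $X=(X_a,X_b)$ with $E(X_a\mid n,X_b,Z)=0$, as for centered randomized treatments.

For $s\in\mathcal T$, the conditional Fourier transform of $s-h^TX^T\varrho$ does not involve $X$, by (2.6). This difference is therefore a function of $(n,Z,U)$. It follows that

$$E(sX_a^T\varrho)=I_ah_a,\qquad I_a=EX_a^T\mathcal I(Z)X_a.$$

The coordinates of $X_a^T\varrho$ belong to $\mathcal T$, so the $\beta_a$ block of $V(\eta)$ is $I_a^{-1}$. This is the bound that applies when $G$ and $F$ are known.

For example, let $X_a$ be a column of independent standard normal variables, independent of the rest of a design that satisfies the rank condition in (D2). Let each error be a symmetric random sign plus an independent $\mathcal N(0,c^2)$ variable. As $c\to0$, $v^TU=v^T\epsilon$ converges to a discrete law, so its Fisher information diverges. Thus $I_a=E\operatorname{tr}\mathcal I(Z)\to\infty$, while the generalized least squares variance has a positive limit.

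### 4.3. An unbounded gain for a random effect variance

Take no fixed effects, $Z=(1,1,0)^T$, and errors equal to $\pm1$ with equal probability. Let $G$ be nondegenerate and symmetric on $[-c,c]$, with $c\le1/2$. Then $b$ and $\epsilon$ are functions of $U$.

Let $s\in\mathcal T$. Taking $t=(0,0,x)$ in (2.6) and using $Es=Es\epsilon_3=0$ gives $B=0$ on $[-T,T]$. Taking $t=(x,0,0)$ with $\cos x=0$ then gives $E(s\epsilon_1e^{\mathrm ixb})=0$. These exponentials span a dense subspace of $C[-1/2,1/2]$, so $E(s\epsilon_1\mid b)=0$. Thus $\dot\sigma^2=0$ and $\dot\Sigma=E(sU_1^2)=E(sb^2)$. Since $b^2-\Sigma\in\mathcal T$, our estimate of $D$ has asymptotic variance

$$\operatorname{Var}(b^2)\le c^2\Sigma.$$

The influence function of a two-moment estimate of $D$ has quadratic part $U^THU$, with $H$ symmetric and $Z^THZ=1$. Its term $2bZ^TH\epsilon$ is orthogonal to the others and has variance $4\Sigma|HZ|^2\ge2\Sigma$. Its variance is therefore at least $2/c^2$ times ours.

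## 5. Discussion

Under (A)–(D), the independence assumptions already present in the mixed effect model can be used in full, in the sense of Theorem 3.2, without knowing either distribution or the true submodel.

The order of limits in that theorem matters. The neighborhood shrinks after $m\to\infty$, and $V(\eta)$ can exceed the classical bound at the single point $\eta$. For example, take no fixed effects, $Z=(1,0)^T$, $G$ as in Section 4.3, and errors equal to $-1$ and $2$ with probabilities $2/3$ and $1/3$. The ordinary scores are functions of $b$. The function $s=b\epsilon_1$ is orthogonal to them and has $\dot\Sigma=2\Sigma\sigma^2\ne0$. It is a generalized score with $\nu=0$, because $1/\varphi$ is the transform of a signed measure with geometric tails. Hence $V\ne V_{\rm cl}$ here, and Theorem 3.2 shows that no estimator attains $V_{\rm cl}$ uniformly over small neighborhoods.

We have kept the dimensions fixed and the active effects away from zero, and we have assumed i.i.d. designs. We do not claim optimality when (D) fails. As in [19], the estimate of $D$ need not be positive semidefinite in a finite sample. We have not studied the numerical performance of the procedure.

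## Appendix A. Proofs

Write $E_m$ for the expectation of $P_m$ given all designs. The *conditional version* of a quantity in Section 2.1 replaces estimates by their true values under $\eta_m$, and $P_m$ by $E_m$. Inside such an average, the direction of $\partial_i$ is held fixed. Let $\iota_m$ and $r_m$ be the conditional versions of $\hat\iota$ and $\hat r$.

Write $[f]_0$ for a bracket evaluated at the true values, and $[f]^\circ$ for its expectation given the designs. The symbol $O^*(a_m)$ means $O_p(m^ca_m)$ for every $c>0$.

**Lemma A.1.** *Under the assumptions of Proposition 2.1,*

$$\tilde\theta-\theta(\eta_m)=P_m\iota_m+O_p(m^{-1}),\qquad R=P_mr_m+O^*(m^{-1}),$$

$$P_m(|\hat\iota-\iota_m|^2+|\hat r-r_m|^2)=O^*(m^{-1}).$$

*Given the designs, the pairs $(\iota_{m,i},r_{m,i})$ are independent and centered. For almost every design sequence and all large $m$,*

$$|\iota_{m,i}|\le C(1+\|X_i\|)(1+|U_i|)^2,\qquad |r_{m,i}|\le m^{o(1)}(1+\|X_i\|)(1+|U_i|). \tag{A.1}$$

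**Proof.** By (C), the matrices inverted in Step 1 converge to nonsingular limits. The expansion of $\tilde\beta$ is exact. With $\Delta=\tilde\beta-\beta_m=O_p(m^{-1/2})$,

$$\tilde U\tilde U^T-UU^T=-X\Delta U^T-U\Delta^TX^T+X\Delta\Delta^TX^T.$$

Since $E(U\mid W)=0$, this contributes $O_p(m^{-1})$ to the normal equations. The assertions about $\tilde\theta$, $\hat\iota$ and $\iota_m$ follow.

*Fluctuations.* Let $f$ be any expression in Step 2 that involves the residuals, or its gradient in $\beta$. We claim that

$$\|[f]_0-[f]^\circ\|=O^*(m^{-1/2}), \tag{A.2}$$

uniformly over levels, stages and arguments.

In stages (ii)–(iv) the summands are bounded by a fixed power $K^c$. The expected norm in (A.2) is thus at most $K^cm^{-1/2}$, and the bounded differences inequality gives Gaussian tails on that scale. Take a union bound over the $O(M^7)$ stages and over grids of mesh $1/m$. Between grid points, use the Lipschitz bound $K^c(1+|U|)$.

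In stage (i) the argument is scalar. Apply

$$\sup\|H\|^2\le K\int_{-1/K}^{1/K}(\|H\|^2+\|H'\|^2)$$

to the centered average. The summands and their derivatives are bounded by $K^c(1+|U|)^2$, so fourth moments suffice. This proves (A.2).

Chebyshev's inequality gives the same bound for the $O(M^2)$ averages in Step 3 and their gradients. All second derivatives in $\beta$, within distance one of $\beta_m$, are bounded by $K^c(1+\|X\|)^2(1+|U|)$. Let $\gamma=O^*(m^{-1/2})$ bound $|\Delta|$ and all these fluctuations. The sample moments that occur below are at most $\log m$ with probability tending to one.

*Propagation.* Fix a level, and go through its stages as long as the conditional denominators are at least $1/(2\log m)$. Then $|\xi|\le C\log m$. In stage (i) this holds because $\|[g]^\circ\|\le|\varphi(x)|$, and in the other stages $|\xi|\le1$.

Let $a_k$ be the largest uniform error of the first $k$ estimated functions. Let $a_k'$ be the largest uniform remainder after subtracting the average of their conditional influence values. We have exactly

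$$\tilde\xi-\xi=\langle[f-\xi g],[g]\rangle/\|[g]\|^2.$$

Each expression contains at most $N+1$ earlier function values as factors. So, while $a_k\le1$, Taylor's formula and (A.2) give

$$\|[g]-[g]^\circ\|\le(\log m)^c(a_k+\gamma),$$

$$[f-\xi g]=[f-\xi g]_0+[\partial f-\xi\,\partial g]^\circ+O\{(\log m)^c(a_k+\gamma)^2\}.$$

Here $\partial$ is the differential in the direction of the earlier errors, and $c$ does not depend on the level or stage. By (2.3), $[f-\xi g]_0$ is centered. Compare these formulas with (2.4). Provided $\|[g]-[g]^\circ\|\le1/(4\log m)$, we obtain, with a larger $c$,

$$a_{k+1}\le(\log m)^c(a_k+\gamma),\qquad a_{k+1}'\le(\log m)^c\{a_k'+(a_k+\gamma)^2\}.$$

The same bounds hold for $\tilde\varphi_0=\varphi\exp\int_0^x(\tilde\zeta-\varphi'/\varphi)$.

A level has $O(M^6)$ stages, and $(\log m)^{O(M^6)}=m^{o(1)}$. By induction, the provisos hold at all stages on an event of probability tending to one. Uniformly, $a_k=O^*(m^{-1/2})$ and $a_k'=O^*(m^{-1})$.

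If a conditional denominator falls below $1/(2\log m)$, then at the first such stage the sample denominator falls below $1/\log m$. Both weights are then zero. Otherwise the two weights differ by $O^*(m^{-1/2})$, and one more Taylor expansion gives the assertion about $R$.

Finally, apply the same induction to the linear recursion (2.4) and to the influence values of the controls. The conditional coefficients have norm at most $(\log m)^c$, which gives (A.1). The sample coefficients differ from them by $O^*(m^{-1/2})$. The two versions of the $i$th influence value therefore differ by at most

$$O^*(m^{-1/2})(1+\|X_i\|^2+|U_i|^2),$$

uniformly in $i$. Squaring and averaging gives the stated bound. Centering follows from (2.3) by induction. Independence holds because the $i$th conditional influence value depends only on $U_i$ and the designs. □

**Lemma A.2.** *Under the same assumptions, fix finitely many controls, each a mean control or a Fourier control of a level with $d_K>0$ at $\eta$. Let $r_m^0$ be their conditional influence function, and $r^0$ its population version at $\eta$. Then $E_m(\iota_m,r_m^0)^{\otimes2}\to E(\iota,r^0)^{\otimes2}$ almost surely.*

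**Proof.** The characteristic functions under $\eta_m$ and their first two derivatives converge locally uniformly. By the strong law in separable Banach spaces, the conditional brackets converge uniformly in their arguments. In particular, the weights converge to $d_K$.

In (2.4), the earlier influence values enter through uniformly bounded linear operators between spaces of continuous functions on compact sets. Apply the strong law to a countable dense set of inputs. It shows that these operators converge strongly, and hence uniformly on relatively compact sets.

As $(w,u)$ ranges over a bounded set, the population influence values of each stage form a relatively compact set of functions. Indeed, the first term of (2.4) is bounded and equicontinuous in the argument, and the second is a bounded linear image of earlier influence values. Induction now shows that $(\iota_m,r_m^0)\to(\iota,r^0)$ uniformly on bounded sets of $(w,u)$.

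For these fixed controls, (A.1) holds with a constant in place of $m^{o(1)}$. The limits are equicontinuous in $u$ on bounded sets. Couple $(b,\epsilon)$ under $\eta_m$ and $\eta$ so that they converge in $L^4$. Truncation and the strong law for the designs then give the result. □

**Lemma A.3.** *Assume (A)–(C), let $\eta_m=\eta$, and let $s\in\mathcal T$. Almost surely, for all large $m$, $E_m(\iota_ms)=E(\iota s)$ and $E_m(r_ms)=0$. Also, $s$ is orthogonal to the population influence function of every control.*

**Proof.** The first identity follows from (4.1) and (4.2).

For the second, take $T$ larger than all frequencies used, and take $\mu,\nu$ from (2.6). Let a subscript $\delta$ denote evaluation at the signed measures $G+\delta\mu$ and $F+\delta\nu$. These have mass one and mean zero, so (2.2) and (2.3) remain valid for small $\delta$.

For each estimate, let $\dot\xi$ be the $E_m$ average of $s$ times its conditional influence value. By (4.1), $\dot\beta=h$. We claim that, at levels of positive weight, $\dot\xi=d\xi_\delta/d\delta$ at zero for every estimated function.

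Assume this for the earlier stages, and let $\dot\partial$ be the differential in their dotted directions. For every expression $f$ in the current stage,

$$E(sf+\dot\partial f\mid W)=\frac d{d\delta}E_\delta(f_\delta\mid W)\Big|_{\delta=0}. \tag{A.3}$$

For $f=e^{\mathrm it^TU}$, this is (2.6), since $\dot\partial f=-\mathrm it^TXh\,f$. For $f=\mathrm iU_je^{\mathrm it^TU}$, it is the derivative of (2.6) in $t_j$. For a product of earlier function values, it follows from $E(s\mid W)=0$ and the induction hypothesis.

Differentiating (2.3) and using (A.3) gives

$$[s(f-\xi g)+\dot\partial f-\xi\,\dot\partial g]^\circ=\frac{d\xi_\delta}{d\delta}\Big|_{\delta=0}[g]^\circ.$$

Substitution in (2.4) proves the claim. The chain rule handles $\tilde\varphi_0$.

The summand of a Fourier control has $E_\delta$ expectation zero given $W$, so (A.3) shows that its influence function is orthogonal to $s$. For mean controls, use (4.1). The same argument with $E$ in place of $E_m$ proves the population statement. □

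**Lemma A.4.** *Under (A)–(D), $d_K>0$ for all large $K$.*

**Proof.** For large $K$, the designs described in (D) meet $\mathcal G_K$ with positive probability. Also, $\varphi$ has no zero on $[-1/K,1/K]$, and $\psi$ has none on $|u|\le K^{-2}$. Thus $E(g\mid W)\ne0$ in stages (i) and (ii).

Consider stages (iii) and (iv) for one of these designs. Under (D1), no factor of $g$ vanishes. Under (D2), every row of $Z$ is a linear combination of the others, so all coordinates of $v$ are nonzero. Each factor $\varphi(t_k)$ is then $\varphi$ composed with a nonconstant affine function of $\tau$, except at $x=0$ in (iii), where it equals one. Its zero set is closed and nowhere dense. Hence $g\ne0$ on a nonempty open set of $\tau$.

Fubini's theorem and the stated property of $\kappa$ show that every population denominator is positive. There are finitely many stages, and each denominator is continuous on a compact set of arguments. □

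**Proof of Lemma 2.1.** One inclusion follows from Lemma A.3 and from (2.6) at $t=0$. Conversely, let $E(s\mid W)=0$, and let $s$ be orthogonal to the population influence functions of all controls. Put $h=E(s\iota_\beta)$, where $\iota_\beta$ is the $\beta$ part of $\iota$. The boxes determine measures, so the mean controls give $E(sU\mid W)=Xh$.

For a large level $K$, let $A(u)$ and $B(x)$ be the expectations of $s$ times the population influence functions of $\tilde\psi(u)$ and $\tilde\varphi(x)$. These functions are continuous. By Lemma A.4, orthogonality to the Fourier controls gives (2.6) almost surely, first for rational and then for all $|t|\le K/C_Z$. It remains to show that $A$ and $B$ come from measures of the required kind.

*A class of transforms.* Say that a function is in $\mathcal A$ near a point if it agrees there with the Fourier transform of a finite complex measure with finite absolute second moment. This class contains the smooth functions. It is closed under sums, products, conjugation and affine substitutions.

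It is also closed under reciprocals at points where the function is nonzero. We use Wiener's lemma for the algebra $L^1((1+|x|)^2dx)$ [12]: if $g$ is in this algebra and $1+\hat g$ has no zero, then $(1+\hat g)^{-1}-1$ is the transform of another member. Apply it to $1-\chi+\chi|f|^2$, where $0\le\chi\le1$ is a smooth cutoff around the point, and use $1/f=\bar f/|f|^2$.

*Regularity near zero.* Fix $T$. Fix one design as in (D) for which $E(s^2\mid W)<\infty$ and the equations above hold at every large level. All frequencies used below lie in a ball that depends only on $T$ and this design. Choose $K$ large enough to cover it.

Since $E(|s||U|^2\mid W)<\infty$, the function

$$S(t)=E(se^{\mathrm it^TU}\mid W)-\mathrm it^TXh\,\Phi(t)$$

is in $\mathcal A$. Near zero, put $H=S/\Phi$ and $B_1=B/\varphi$. Then

$$H(t)=(A/\psi)(Z^Tt)+\sum_kB_1(t_k).$$

Since $Z^Tv=0$ and $v_j=1$,

$$B_1(x+y)-B_1(x)-B_1(y)+B_1(0)=H(xv+ye_j)-H(xv)-H(ye_j)+H(0).$$

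Integrate in $y$ against a smooth function of integral one and small support. The first term becomes smooth in $x$, and the right side stays in $\mathcal A$. Hence $B_1$, and so $B$, is in $\mathcal A$ near zero. Substituting $t=Z^+u$ in (2.6) gives the same for $A$.

*Regularity elsewhere.* Let $z=Z^Te_j$. Choose $0<y_0<1$ so that $y\mapsto A(yz)$ is in $\mathcal A$ and $\psi(yz)\ne0$ on $|y|<y_0$. Given $|x_0|\le T+1$, condition (D) provides $x$ with $|x-x_0|<y_0$ and $c_1=\prod_{k\ne j}\varphi(xv_k)\ne0$. For a constant $c_2$, equation (2.6) reads

$$S(xv+ye_j)=c_1A(yz)\varphi(x+y)+\psi(yz)\{c_1B(x+y)+c_2\varphi(x+y)\}.$$

Solving for $B$ shows that it is in $\mathcal A$ near $x_0$.

Given $|u_0|\le C_ZT+1$, choose $\tau\in[0,1]$ so that $\prod_k\varphi(t_k)\ne0$ at $t=Z^+u_0+\tau v$. Solving (2.6) at $t=Z^+u+\tau v$ shows that $A$ is in $\mathcal A$ near $u_0$.

A smooth partition of unity now gives measures $\mu,\nu$ with finite absolute second moments. Their transforms equal $A$ on $|u|\le C_ZT$ and $B$ on $|x|\le T$. They satisfy (2.6) on $|t|\le T$ for almost every design. Since $s$ is real, so do their real parts, and we replace them by these.

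*Normalization.* At $t=0$, (2.6) gives $\mu(\mathbb R^q)+n\nu(\mathbb R)=0$ almost surely. Subtracting $\mu(\mathbb R^q)G$ from $\mu$ and $\nu(\mathbb R)F$ from $\nu$ therefore preserves (2.6), and makes both masses zero.

Let $a$ and $c$ be the resulting first moments. Differentiating at zero and using $E(sU\mid W)=Xh$ gives $Za+c\mathbf 1=0$ almost surely. Subtract $\mathrm ia^Tu\,\psi(u)$ from $A$ and $\mathrm icx\,\varphi(x)$ from $B$, each multiplied by a real, even, smooth cutoff equal to one on the relevant range. The subtracted functions are transforms of real measures with finite absolute second moments and mass zero. The right side of (2.6) changes by $-\mathrm it^T(Za+c\mathbf 1)\Phi(t)=0$, and both means become zero. Hence $s\in\mathcal T$. □

**Proof of Proposition 2.1.** Define

$$\Gamma_m=(E_m\iota_mr_m^T)(E_mr_mr_m^T+I/\log m)^{-1},\qquad V_m=E_m(\iota_m-\Gamma_mr_m)^{\otimes2}.$$

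By (A.1), $\Gamma_m=O^*(1)$, and Chebyshev's inequality gives $(P_m-E_m)r_mr_m^T=O^*(m^{-1/2})$. Also $E_m\|\iota_mr_m^T\|^{4/3}=O^*(1)$. The von Bahr–Esseen inequality states that $E|\sum\xi_i|^{4/3}\le2\sum E|\xi_i|^{4/3}$ for independent centered variables. It gives

$$(P_m-E_m)\iota_mr_m^T=O^*(m^{-1/4}).$$

Uniform integrability gives $(P_m-E_m)\iota_m\iota_m^T=o_p(1)$.

Both ridge inverses have norm at most $\log m$. With Lemma A.1, we obtain $\hat\Gamma-\Gamma_m=O^*(m^{-1/4})$, $\hat V-V_m=o_p(1)$, and

$$\sqrt m\{\hat\theta-\theta(\eta_m)\}=\sqrt m\,P_m(\iota_m-\Gamma_mr_m)+o_p(1). \tag{A.4}$$

Completing the square in the ridge criterion shows that, for every matrix $\Gamma$,

$$V_m\le E_m(\iota_m-\Gamma r_m)^{\otimes2}+\Gamma\Gamma^T/\log m. \tag{A.5}$$

Taking $\Gamma=0$ gives $V_m=O_p(1)$.

Given the designs, the array $\iota_m$ satisfies Lindeberg's condition in probability, by (A.1) and uniform integrability. The array $\Gamma_mr_m$ satisfies Lyapunov's condition, because $m^{-1}E_m|\Gamma_mr_m|^4=O^*(m^{-1})$. Their difference therefore satisfies Lindeberg's condition. The central limit theorem, applied along subsequences on which $V_m$ converges, proves the normal approximation.

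The closed span of the population influence functions of the mean controls contains the coordinates of $H^TU-E(H^TX)\iota_\beta$, for every square integrable matrix $H(W)$. In particular, it contains the difference between the generalized and ordinary least squares influence functions. Approximate this difference with finitely many controls, and use (A.5) and Lemma A.2. This completes (a).

Under (D), Lemma 2.1 shows that $\iota-\iota_*$ lies in the closed span of the population influence functions of all controls. Those of levels with $d_K=0$ are zero and can be omitted. The same approximation gives $V_m\le V(\eta)+o_p(1)$.

If $\eta_m=\eta$, Lemma A.3 applied to the coordinates of $\iota_*$ gives

$$E_m|\iota_m-\Gamma_mr_m-\iota_*|^2=\operatorname{tr}V_m-2\operatorname{tr}V(\eta)+E_m|\iota_*|^2\le o_p(1).$$

Together with (A.4), this proves (b). □

**Proof of Proposition 2.2.** For a signed measure $\Xi$ and a law $P$, write

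$$\|\Xi\|_P^2=\int(d\Xi/dP)^2dP.$$

By Jensen's inequality, this quantity does not increase when both measures are mapped by the same function or convolved with the same law. If $0\le\Xi\le P$, it is at most the mass of $\Xi$.

*The nearby laws.* Let $k$ be the probability density proportional to

$$\Big(\frac{\sin x}x\Big)^6+\Big(\frac{\sin\pi x}{\pi x}\Big)^6.$$

It is positive and symmetric, has a finite fourth moment, and has a characteristic function that vanishes outside $[-6\pi,6\pi]$. Its Fisher information is finite, because $k=k_1^2+k_2^2$ with $k_1',k_2'\in L^2$ and $k'^2/k\le4(k_1'^2+k_2'^2)$. Put $k_a(x)=k(x/a)/a$, and denote its Fisher information by $I(k_a)$.

Fix $a>0$ and $T=6\pi\sqrt N/a$. Choose $(h,\mu,\nu)$ in (2.6) for each coordinate of $\iota_*$, and extend the choice linearly to $s=c^T\iota_*$, $|c|=1$.

Let $H_G$ be the symmetrization of the probability measure proportional to a point mass at zero plus $(1+|b|^2)^{-1}\sum|\mu|$, the sum being over the coordinates of $\iota_*$. Define $H_F$ in the same way from the measures $\nu$. Both laws have mean zero and finite fourth moments. Since $|d\mu/dH_G|\le C(1+|b|^2)$, we have $\|\mu\|_{H_G}<\infty$, and likewise $\|\nu\|_{H_F}<\infty$. For $0\le\lambda<1$, set

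$$G_\lambda=\{(1-\lambda)G+\lambda H_G\}*k_a^{\otimes q},\qquad F_\lambda=\{(1-\lambda)F+\lambda H_F\}*k_a,$$

$$\mu'=\mu*k_a^{\otimes q},\qquad\nu'=\nu*k_a,\qquad\eta_\lambda=(\beta,G_\lambda,F_\lambda).$$

We identify these measures with their densities.

For $\lambda>0$, the quantity $I_\lambda=\|\mu'\|_{G_\lambda}^2+\|\nu'\|_{F_\lambda}^2$ is finite, and

$$\lambda I_\lambda\to0\qquad(\lambda\downarrow0). \tag{A.6}$$

Indeed, $\lambda\mu'^2/G_\lambda$ tends to zero pointwise, since $G_0>0$. It is dominated by the integrable function $\mu'^2/(H_G*k_a^{\otimes q})$. The same holds for $\nu'$. As $I_\lambda$ is a quadratic form in $c$, (A.6) is uniform over $|c|=1$.

*The nearby score.* For $\lambda>0$, let $s_\lambda$ be the ordinary score (2.7) at $\eta_\lambda$ with this $h$, with $\alpha_G=\mu'/G_\lambda$ and with $\alpha_F=\nu'/F_\lambda$.

Fix a design. Put $\Pi_\lambda=G_\lambda\otimes F_\lambda^{\otimes n}$, and let $P_\lambda$ be its image under $(b,\epsilon)\mapsto Zb+\epsilon$. Then $s_\lambda P_\lambda$ is the image of

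$$\Xi_\lambda=\mu'\otimes F_\lambda^{\otimes n}+\sum_{l=1}^nG_\lambda\otimes F_\lambda^{\otimes(l-1)}\otimes\nu'\otimes F_\lambda^{\otimes(n-l)}-(Xh)^T\nabla_\epsilon\Pi_\lambda.$$

Define $\Xi_0$ by the same formula. The Fourier transform of its image is the right side of (2.6) times the characteristic function of $Zb'+\epsilon'$, where $b'$ and $\epsilon'$ have independent coordinates with density $k_a$. This last factor vanishes for $|t|>T$. So the image of $\Xi_0$ equals $s_0P_0$, where

$$s_0=E\{s(W,U)\mid W,\ U+Zb'+\epsilon'\}$$

and the added noise is independent of $(W,U)$. In particular, $\int s_0^2dP_0\le E(s^2\mid W)$.

Let $\varpi=(1-\lambda)^{N+1}$. Since $P_\lambda\ge\varpi P_0$,

$$\|\varpi s_0P_0\|_{P_\lambda}^2\le E(s^2\mid W).$$

Now consider $\Xi_\lambda-\varpi\Xi_0$. Each of its first $n+1$ terms is the product of $\mu'$ or $\nu'$ with a positive measure. That measure has mass $1-\varpi$ and is dominated by the remaining factors of $\Pi_\lambda$. So each such term has squared $\Pi_\lambda$ norm at most $(1-\varpi)I_\lambda$.

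The last term is a directional derivative of $\Pi_\lambda-\varpi\Pi_0$. This measure is at most $\Pi_\lambda$. It is the convolution, in $\epsilon$, of $k_a^{\otimes n}$ with a positive measure of mass $1-\varpi$. By the Cauchy–Schwarz inequality, the last term has squared norm at most $(1-\varpi)|Xh|^2I(k_a)$.

Take images, apply the triangle inequality, and integrate over the design. This gives

$$(E_{\eta_\lambda}s_\lambda^2)^{1/2}\le(Es^2)^{1/2}+(1-\varpi)^{1/2}\Big[(N+1)I_\lambda^{1/2}+\{I(k_a)E|Xh|^2\}^{1/2}\Big]. \tag{A.7}$$

Since $1-\varpi\le(N+1)\lambda$, the second term tends to zero as $\lambda\downarrow0$, by (A.6).

*Conclusion.* The measures $\mu,\nu$ have mass zero and $k_a$ has mean zero, so convolution leaves their second moments unchanged. Also $E(\iota s)=V(\eta)c$ and $Es^2=c^TV(\eta)c$. Applying (4.2) at $\eta$ and at $\eta_\lambda$, and using the projection property of $V_{\rm cl}$, we get

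$$c^TV_{\rm cl}(\eta_\lambda)c\ge2c^TJ(\eta_\lambda)J(\eta)^{-1}V(\eta)c-E_{\eta_\lambda}s_\lambda^2.$$

Choose first $a$ and then $\lambda$ small. Then $d(\eta_\lambda,\eta)<\delta$. By (A.7) and continuity of $J$, the right side is at least $c^TV(\eta)c-\delta$ for all $|c|=1$. □

**Proof of Theorem 3.1.** Consider any sequence of parameters of the true submodel that converges to $\eta_1$. Embed it in the full model by setting the inactive effects to zero. By Lemma A.1, the full-model estimates $\tilde\beta$ and $\tilde\Sigma$ have errors $O_p(m^{-1/2})=o_p(\lambda_m)$. The active coefficients and variances stay away from zero, while $\lambda_m\to0$. This proves (a) along every such sequence.

On the event of correct selection, $\theta_1^*$ and $V^*$ are the statistics (2.5) computed in the true submodel. That submodel inherits (A)–(C). Proposition 2.1 and the central limit theorem give (b). □

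**Proof of Theorem 3.2.** Put $\Psi(V)=\int\ell\,d\mathcal N(0,V)$. This function is continuous. By Anderson's lemma [21, Lemma 8.5], it is nondecreasing in $V$.

*Upper bound.* By the preceding proof and Proposition 2.1, along every sequence converging to $\eta_1$ the risk of $\theta_1^*$ is $E\Psi(V_m)+o(1)$. Its limit superior is therefore at most $\Psi(V(\eta_1))$.

If the iterated upper limit in the theorem were larger, we could choose sample sizes $m_k\uparrow\infty$ and parameters within $1/k$ of $\eta_1$ whose risks exceed $\Psi(V(\eta_1))$ by a fixed amount. Using $\eta_1$ at the other sample sizes would give a contradiction.

*Lower bound.* Fix $\delta>0$. For $\delta'<\delta/2$, take the parameter $\eta'=(\beta_1,G',F')$ constructed in Proposition 2.2 with tolerance $\delta'$. For bounded $\alpha_G,\alpha_F$ as in (2.7), consider the path

$$x\mapsto\big(\beta_1+xh,\ (1+x\alpha_G)G',\ (1+x\alpha_F)F'\big).$$

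For small $x$ it satisfies (A) and stays within $\delta$ of $\eta_1$.

Since $F'$ has finite Fisher information and $E\|X\|^2<\infty$, the law of $(W,b,\epsilon+xXh)$ is differentiable in quadratic mean at $x=0$. This property passes to a measurable function of the data, with the score replaced by its conditional expectation [21, Lemma 25.34]. Hence the law of $(W,Y)$ has score (2.7). These scores form a linear space that is dense among the ordinary scores. By (4.2), the derivative of $\theta$ along the path with score $s$ is $E_{\eta'}(\iota s)$.

We now use the local asymptotic minimax theorem [21, Theorem 25.21]. It applies to a functional that is differentiable along a linear space of scores, and to any estimator sequence. It states that the supremum, over finite sets of paths, of the limit inferior of the maximal risk at $x=m^{-1/2}$ is at least the Gaussian risk with the covariance of the projected gradient. Here this gives

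$$\liminf_{m\to\infty}\inf_{\check\theta}\mathcal R_{m,\delta}(\check\theta)\ge\Psi(V_{\rm cl}(\eta')).$$

As $\delta'\to0$, the matrices $V_{\rm cl}(\eta')\le\operatorname{Cov}_{\eta'}(\iota)$ stay bounded. By Proposition 2.2, each of their limit points is at least $V(\eta_1)$. The left side is therefore at least $\Psi(V(\eta_1))$ for every $\delta>0$, which matches the upper bound. □
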